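\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\inter}{\operatorname{int}}

\title{Pareto Aggregation of Quantile and Spectral Preferences under Heterogeneous Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Members of a committee may disagree both about probabilities and about which ranks of the payoff distribution matter. We consider finitely many individuals, each with her own atomless belief and her own spectrum of quantile levels in $(0,1)$. We characterize the weakly Paretian social functionals that are law invariant under an atomless social belief and continuous in sure gains. They are the weakly increasing functions of those weighted averages of individual evaluations that are themselves law invariant, and we describe these averages explicitly. The spectral support theorem of Nguyen (2026) is the case of a common belief, quantile individuals and a spectral society. For quantile individuals, society can use only the levels of those who hold exactly the social belief. For general spectra, compromise between beliefs has a sharp limit. A spectral rule is Paretian for some population with $m$ distinct beliefs, all different from the social one, if and only if its spectrum has a polynomial density of degree at most $m-2$ that is strictly positive on $[0,1]$.
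\end{abstract}

\section{Introduction}
\label{sec:introduction}

An investment board usually adopts one probability model and judges each proposal by the payoff distribution that the model assigns to it. Its members need not accept that model. They may also read a distribution differently: one looks at a low quantile, another at the median, and a third at an average over the lower tail. This paper asks which rules allow such a board to respect the unanimous rankings of its members.

\citet[Theorem 2]{Nguyen2026} answers the question under three restrictions. Everyone has the same belief, each individual maximizes a single quantile, and society is spectral, meaning that it averages the quantile curve against a probability measure. Weak Pareto then holds exactly when this measure is concentrated on the individual quantile levels. That paper leaves heterogeneous beliefs as an open direction.

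We remove all three restrictions. Individual $i$ has a spectral evaluation $W_i$, built from her own atomless belief $P_i$ and an arbitrary spectrum $\mu_i$ on $(0,1)$. The social functional $W$ is only assumed to be law invariant under some atomless belief $P$ and continuous when a vanishing sure gain is added to an act. Call a probability vector $\lambda$ \emph{admissible} if $\sum_i\lambda_iW_i$ is law invariant under $P$.

Our main result, Theorem~\ref{thm:main}, states that $W$ satisfies weak Pareto if and only if it is a weakly increasing function of the admissible averages. If $W$ is spectral, it must be one of them. Theorem~\ref{thm:weights} then identifies the admissible weights. They must pool the individual beliefs into $P$. In addition, for each belief other than $P$, the weighted spectra of its holders must add up to a measure with a polynomial density, and the coefficients must solve an explicit linear system.

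Two consequences stand out. First, a quantile maximizer whose belief differs from $P$, however slightly, receives no weight. For a population of quantile maximizers, no rule in our class satisfies strong Pareto unless all beliefs coincide. Second, other populations can compromise on a belief that none of them holds, even when none of them maximizes expected value. With $m$ distinct individual beliefs, the social spectra that can accompany such a compromise are exactly those with a strictly positive polynomial density of degree at most $m-2$ (Theorem~\ref{thm:phantom}). Two beliefs permit only the mean, while three permit mean--Gini rules.

Section~\ref{sec:model} sets out the model and Section~\ref{sec:results} states the aggregation results. Section~\ref{sec:examples} works through a committee example and examines the assumptions. Section~\ref{sec:conclusion} concludes, and the Appendix contains the proofs.

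\subsection{Related literature}

Quantile maximization goes back to \citet{Manski1988} and was axiomatized by \citet{Chambers2009} and \citet{Rostek2010}. Spectral evaluations appear in the dual theory of \citet{Yaari1987} and in the risk measures of \citet{Acerbi2002}. The work closest to ours is \citet{Nguyen2026}. We take from it the aggregation problem, the device of perturbing quantile curves, and the word ``phantom'' for a social parameter that no individual has.

A second body of work concerns Paretian aggregation under uncertainty. \citet{Harsanyi1955} derived affine aggregation for expected utility, and \citet{DeMeyerMongin1995} derived it whenever the vector of individual and social utilities has a convex range. Spectral functionals are in general additive only on comonotonic acts, so that argument yields weights that may vary with the ranking of the states. \citet{Mongin1995} used Lyapunov's theorem to obtain linear pooling of atomless beliefs, and \citet{GSS2004} exploited the events on which all beliefs agree. We use both ideas. The impossibility theorems of \citet{Mongin1995}, \citet{ChambersHayashi2006}, \citet{GTV2008} and \citet{Zuber2016} concern individuals whose tastes over outcomes differ, whereas ours share one payoff scale. With a common utility, \citet{CGV2011} characterize Paretian maxmin aggregation of maxmin experts. \citet{AmaranteGhossoub2021} characterize nonlinear pools of possibly non-Bayesian experts. These two characterizations do not require the aggregate to be law invariant under one probability, and that requirement drives our results.

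We also draw on work about functionals with several reference measures. \citet{WangZiegel2021} study risk measures that depend on the laws of a loss under several scenarios, and \citet{Liebrich2024} asks when one functional can be law invariant under two probabilities. Our polynomials come from a known fact about ridge functions: a vanishing sum of sufficiently regular ridge functions with pairwise independent directions has polynomial terms \citep{BuhmannPinkus1999,Pinkus2013}. Lemma~\ref{lem:ridge} is a local form of this fact, proved here for completeness.

\section{Spectral model}
\label{sec:model}

\subsection{Beliefs and quantile curves}

Let $(\Omega,\F)$ be a measurable space. The set of acts $\X$ consists of the bounded measurable functions $X:\Omega\to\R$. A \emph{belief} is an atomless, countably additive probability on $\F$. For a belief $P$, put
\[
Q^P_u[X]=\inf\{x\in\R:P(X\le x)\ge u\},\qquad 0<u<1.
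\]
At $u=0$ and $u=1$ we use the one-sided limits, which are the essential infimum and supremum of $X$.

Let $\Q$ be the convex cone of bounded, weakly increasing, left-continuous functions on $(0,1)$, extended to $[0,1]$ in the same way. Every quantile curve lies in $\Q$. If $q\in\Q$ and $U:\Omega\to(0,1)$ is uniform under $P$, then $q(U)$ has quantile curve $q$ under $P$.

\subsection{Individual preferences}

A \emph{spectrum} is a Borel probability measure $\mu$ on $[0,1]$. A belief and a spectrum define the \emph{spectral functional}
\[
W_{P,\mu}(X)=\int Q^P_u[X]\,d\mu(u).
\]
A \emph{profile} consists of $n$ pairs $(P_i,\mu_i)$, where $P_i$ is a belief and $\mu_i$ is a spectrum with $\mu_i((0,1))=1$. Individual $i$ ranks acts by $W_i=W_{P_i,\mu_i}$. She is a quantile maximizer if $\mu_i=\delta_{\tau_i}$, and an expected-value maximizer if $\mu_i$ is uniform. We write $G_i(t)=\mu_i([0,t])$. The beliefs need not be mutually absolutely continuous or linearly independent, and the spectra may have atoms or singular continuous parts.

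\subsection{Social aggregation}

Society has a belief $P$, fixed from now on, and a functional $W:\X\to\R$. We impose two axioms.

\begin{axiom}[Law invariance]\label{ax:law}
$W(X)$ depends only on the distribution of $X$ under $P$.
\end{axiom}

\begin{axiom}[Continuity in sure gains]\label{ax:cont}
For every act $X$, $W(X+\varepsilon)\to W(X)$ as $\varepsilon\downarrow0$.
\end{axiom}

Every $W_{P,\mu}$ satisfies both, including when $\mu$ charges the endpoints. So do expected and rank-dependent utility under $P$ with a continuous utility. Of the five axioms that \citet{Nguyen2026} uses to derive spectral aggregation, we keep law invariance, weaken constant invariance to Axiom~\ref{ax:cont}, and drop the other three.

Let $\Delta$ be the set of probability vectors in $\R^n$. For $\lambda\in\Delta$, write $W_\lambda=\sum_i\lambda_iW_i$ and $\mu_\lambda=\sum_i\lambda_i\mu_i$. The set of \emph{admissible weights} is
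\[
\Lambda=\{\lambda\in\Delta: W_\lambda\text{ satisfies Axiom~\ref{ax:law}}\}.
\]
It depends on the profile and on $P$, but not on $W$.

\begin{lemma}\label{lem:polytope}
The set $\Lambda$ is a polytope, possibly empty, and $W_\lambda=W_{P,\mu_\lambda}$ for every $\lambda\in\Lambda$.
\end{lemma}

\section{Aggregation results}
\label{sec:results}

We follow the Pareto terminology of \citet{Nguyen2026}.

\begin{definition}[Pareto principles]
The functional $W$ satisfies \textbf{weak Pareto} if $W(X)\ge W(Y)$ whenever $W_i(X)\ge W_i(Y)$ for all $i$. It satisfies \textbf{strong Pareto} if $W(X)>W(Y)$ whenever, in addition, $W_i(X)>W_i(Y)$ for some $i$.
\end{definition}

Under Axiom~\ref{ax:cont}, strong Pareto implies weak Pareto: compare $X+\varepsilon$ with $Y$ and let $\varepsilon\downarrow0$.

\subsection{The Paretian social functionals}

Any weakly increasing function of admissible averages is law invariant and weakly Paretian. The main theorem shows that, under Axiom~\ref{ax:cont}, there are no other such rules.

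\begin{theorem}[Pareto characterization]\label{thm:main}
Fix a profile and let $W$ satisfy Axioms~\ref{ax:law} and~\ref{ax:cont}. Let $\lambda^1,\dots,\lambda^r$ be the vertices of $\Lambda$.
\begin{enumerate}[label=(\roman*)]
\item $W$ satisfies weak Pareto if and only if
\[
W=F(W_{\lambda^1},\dots,W_{\lambda^r})
\]
for a weakly increasing function $F$ on the range of $(W_{\lambda^1},\dots,W_{\lambda^r})$. When $\Lambda$ is empty, this means that $W$ is constant.
\item If $W$ satisfies strong Pareto, then $\Lambda$ contains a vector with all coordinates positive. Conversely, $W_\lambda$ satisfies both axioms and strong Pareto for every such $\lambda\in\Lambda$.
\item Suppose $W=W_{P,\mu}$ for a spectrum $\mu$ on $[0,1]$. Then $W$ satisfies weak Pareto if and only if $W=W_\lambda$ for some $\lambda\in\Lambda$. It satisfies strong Pareto if and only if such a $\lambda$ can be chosen with all coordinates positive.
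\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:polytope}, part (i) replaces the population by $r$ representatives who all hold the social belief. It also shows that leaving the spectral class does not enlarge the set of feasible social beliefs. If some nonconstant rule satisfies the two axioms and weak Pareto, then so does a spectral rule with the same belief.

The proof uses only two rankings of the states. Under the first, all individuals agree with society about the distribution of payoffs. The second is chosen to expose all the disagreement that matters.

\begin{proposition}[Two rankings]\label{prop:two}
For every profile there are random variables $U^\circ,U^*:\Omega\to(0,1)$, both uniform under $P$, and probability measures $\nu_1,\dots,\nu_n$ on $(0,1)$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For all $i$ and all $q\in\Q$,
\[
W_i(q(U^\circ))=\int q\,d\mu_i,\qquad W_i(q(U^*))=\int q\,d\nu_i.
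\]
\item Let $b,c\in\Delta$ and $\nu_c=\sum_ic_i\nu_i$. Then $\nu_c=\mu_b$ if and only if $c\in\Lambda$ and $\mu_c=\mu_b$.
\end{enumerate}
\end{proposition}

Society is indifferent between $q(U^\circ)$ and $q(U^*)$. It must therefore accept any sequence of Pareto improvements that alternates between the two rankings. We show that, up to an arbitrarily small sure payment, such sequences produce every comparison on which the admissible averages agree.

\subsection{Admissible weights and their consequences}

Call individual $i$ a \emph{dissenter} if $P_i\ne P$. Let $R_1,\dots,R_m$ be the distinct beliefs of the dissenters, where $m\ge0$. For $\lambda\in\Delta$, define
\[
h_j=\sum_{i:P_i=R_j}\lambda_iG_i,\qquad j=1,\dots,m.
\]

\begin{theorem}[Admissible weights]\label{thm:weights}
A vector $\lambda\in\Delta$ belongs to $\Lambda$ if and only if there are real numbers $a_{jk}$ such that
\begin{align}
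h_j(t)&=\sum_{k=1}^{m-1}a_{jk}t^k
&&(t\in[0,1],\ 1\le j\le m),\label{eq:poly}\\
0&=\sum_{j=1}^m a_{jk}\bigl(R_j(A)^k-P(A)^k\bigr)
&&(A\in\F,\ 1\le k\le m-1).\label{eq:moments}
\end{align}
In that case $P=\sum_i\lambda_iP_i$. If moreover some dissenter has positive weight, then $\sum_jh_j'>0$ on $[0,1]$.
\end{theorem}

Condition~\eqref{eq:moments} is a polynomial identity on the finite-dimensional space spanned by the vectors $(P(A),R_1(A),\dots,R_m(A))$. It therefore amounts to finitely many linear equations in the $a_{jk}$. The same weights pool the beliefs into $P$ and the spectra into $\mu_\lambda$. Any atom or singular part of $\mu_\lambda$ must come from individuals who hold the social belief.

For quantile maximizers, this excludes every dissenter.

\begin{corollary}[Quantile maximizers]\label{cor:quantile}
Suppose $\mu_i=\delta_{\tau_i}$ for all $i$, and put $T_P=\{\tau_i:P_i=P\}$. Let $W$ satisfy Axioms~\ref{ax:law} and~\ref{ax:cont}.
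\begin{enumerate}[label=(\roman*)]
\item $W$ satisfies weak Pareto if and only if $W(X)$ is a weakly increasing function of $(Q^P_\tau[X])_{\tau\in T_P}$.
\item $W$ satisfies strong Pareto if and only if $P_i=P$ for all $i$ and $W(X)$ is a strictly increasing function of that vector.
\item $W_{P,\mu}$ satisfies weak Pareto if and only if $\mu(T_P)=1$. It satisfies strong Pareto if and only if, in addition, $P_i=P$ and $\mu(\{\tau_i\})>0$ for all $i$.
\end{enumerate}
\end{corollary}

Here $F$ is strictly increasing if $F(x)>F(y)$ whenever $x\ge y$ and $x\ne y$. When all beliefs equal $P$, part (iii) is Theorem~2 of \citet{Nguyen2026}. Part (i) rules out a natural procedure for committees of quantile maximizers, namely to average the beliefs first and aggregate the levels afterwards. Unless the averaged belief is held by a member, every nonconstant rule satisfying the two axioms violates weak Pareto.

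In two further cases, dissenters enter the social evaluation only through expected values. Concavity of $G_i$ is the usual risk-aversion condition for a spectral functional.

\begin{corollary}[Risk aversion or independent beliefs]\label{cor:linear}
Let $\lambda\in\Lambda$.
\begin{enumerate}[label=(\roman*)]
\item If $G_i$ is concave for every dissenter, then every dissenter with $\lambda_i>0$ maximizes expected value.
\item If $R_1,\dots,R_m$ are linearly independent, then every $h_j$ is linear.
\end{enumerate}
\end{corollary}

\subsection{A possibility result}

Call $P$ a \emph{phantom belief} if no individual holds it. The next theorem determines the spectra with which a phantom belief can be combined.

\begin{theorem}[Phantom beliefs]\label{thm:phantom}
Fix a belief $P$ and an integer $m\ge1$.
\begin{enumerate}[label=(\roman*)]
\item Consider a profile with exactly $m$ distinct beliefs, none equal to $P$. If $W$ satisfies Axioms~\ref{ax:law} and~\ref{ax:cont} and weak Pareto, then $W(X)$ is a function of the $m-1$ numbers
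\[
\int_0^1u^kQ^P_u[X]\,du,\qquad k=0,\dots,m-2.
\]
It is constant unless $P$ is a convex combination of the individual beliefs.
\item Let $\mu$ be a spectrum. The functional $W_{P,\mu}$ satisfies weak Pareto at some profile as in (i) if and only if $\mu$ has a polynomial density of degree at most $m-2$ that is strictly positive on $[0,1]$. The profile can then be chosen so that $n=m$ and strong Pareto holds.
\end{enumerate}
\end{theorem}

The numbers in (i) carry the same information as the first $m-1$ L-moments of \citet{Hosking1990}. The number of distinct beliefs thus limits how much of a distribution a compromising society can take into account. By (ii), no finite population supports a quantile or a proper tail average under a phantom belief. The same is true of the Gini welfare function, because its density $2(1-u)$ vanishes at $u=1$.

\section{A committee example and the role of the assumptions}
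\label{sec:examples}

\subsection{A mean--Gini investment committee}

For $|\theta|\le1$, the spectrum with distribution function $t+\theta t(1-t)$ gives the criterion
\[
\mathbb E[X]-\frac\theta2\,\mathbb E|X-X'|,
\]
where $X'$ is an independent copy of $X$. Let $E$ be the event of a market expansion, with $P(E)=1/2$. Three members agree with $P$ conditionally on $E$ and on its complement, but disagree about the probability of $E$.

\begin{center}
\begin{tabular}{lccc}
\toprule
 & probability of $E$ & $\theta$ & weight $\lambda_i$\\
\midrule
member 1 & $3/8$ & $1/5$ & $5/8$\\
member 2 & $5/8$ & $1$ & $1/4$\\
member 3 & $7/8$ & $-1/3$ & $1/8$\\
\midrule
committee & $1/2$ & $1/3$ & \\
\bottomrule
\end{tabular}
\end{center}

Here $P_i=P+s_iS$, where $S(A)=P(A\cap E)-P(A\setminus E)$ and $s=(-\frac14,\frac14,\frac34)$. Condition~\eqref{eq:moments} reduces to
\[
\sum_i\lambda_is_i=\sum_i\lambda_i\theta_is_i=\sum_i\lambda_i\theta_is_i^2=0.
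\]
The weights in the table are the only solution in $\Delta$, and they give $\sum_i\lambda_i\theta_i=1/3$. Hence the mean--Gini mandate with belief $P$ and $\theta=1/3$ satisfies strong Pareto, although no member shares its belief or its risk attitude. By Theorem~\ref{thm:main}, every weakly Paretian mandate satisfying the two axioms under $P$ is a weakly increasing transformation of this one. Member 3 is risk seeking, in line with Corollary~\ref{cor:linear}(i).

\subsection{Why the assumptions are needed}

Let $P_1(E)=P_2(\Omega\setminus E)=1$ and $P=(P_1+P_2)/2$. Every average of $W_1$ and $W_2$ assigns values summing to one to the acts $\1_E$ and $\1_{\Omega\setminus E}$. Each of the following weakly Paretian rules lacks this property, so the conclusion of Theorem~\ref{thm:main}(iii) fails for it.

\paragraph{Individual mass at an endpoint.} If $\mu_1=\mu_2=\delta_0$ were allowed, then $W_{P,\delta_0}=\min(W_1,W_2)$.

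\paragraph{Beliefs with atoms.} If $\Omega$ had two points and $P_1,P_2$ were the point masses, then $W_{P,\delta_{1/2}}=\min(W_1,W_2)$.

\paragraph{No single social belief.} For two median maximizers with atomless beliefs, $\max(W_1,W_2)$ is monotone and comonotonic additive. These properties alone therefore do not force society to use a weighted average.

\section{Conclusion and further research}
\label{sec:conclusion}

For finitely many spectral individuals with atomless beliefs and no mass at the extreme ranks, one polytope of weights determines all weakly Paretian rules that are law invariant under a given atomless belief and continuous in sure gains. A quantile maximizer receives weight only if society adopts her belief. Other dissenters can receive weight, but only when their spectra combine into polynomial densities of bounded degree.

We have not treated individuals with different utility functions. This is no restriction for quantile maximizers, but it is one for general rank-dependent preferences. Infinite populations are also outside our argument, which depends on finite dimensionality. Finally, since the polynomial condition is exact, it would be useful to know how closely Pareto can be approximated when the condition fails.

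\appendix
\section{Appendix}

\subsection{Preliminaries}

We use two classical results.
\begin{itemize}
\item \emph{Lyapunov's theorem} \citep{Lyapunov1940}. The range of a finite vector of atomless finite measures is convex.
\item \emph{Farkas' lemma} \citep[Theorem 22.1]{Rockafellar1970}. Let $\psi_1,\dots,\psi_p$ be linear functionals on a real vector space, and let $\gamma\in\R^p$. If no $g$ satisfies $\psi_l(g)\ge\gamma_l$ for all $l$, then there is $y\in\R^p_+$ with $\sum_ly_l\psi_l=0$ and $\sum_ly_l\gamma_l>0$. (The general case reduces to the finite-dimensional one by factoring out the common kernel.)
\end{itemize}
We apply the second result on $\D=\Q-\Q$. This space contains the polynomials, so finite measures on $[0,1]$ that agree as functionals on $\D$ are equal. In particular, $W_{P,\mu}$ determines $\mu$.

Let $P'$ be a belief, and let $\mu$ be a spectrum on $(0,1)$ with distribution function $G$. For $0<u<1$, we have $Q^{P'}_u[X]\le x$ if and only if $u\le P'(X\le x)$. By Fubini's theorem,
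\begin{equation}\label{eq:layer}
W_{P',\mu}(X)=M-\int_{-M}^MG\bigl(P'(X\le x)\bigr)\,dx\qquad\text{whenever }|X|\le M.
\end{equation}

Put $R_0=P$ and $R=(R_0,\dots,R_m)$. Let $L\subset\R^{m+1}$ be the span of $\{R(A):A\in\F\}$. It contains $\1=R(\Omega)$. Open sets and interiors in $L$ refer to its relative topology. Since the $R_j$ are distinct,
\begin{equation}\label{eq:separate}
\text{for all }l\ne j\text{ there is }v\in L\text{ with }v_l=0\text{ and }v_j=1.
\end{equation}
Indeed, choose $A$ with $R_j(A)\ne R_l(A)$ and rescale $R(A)-R_l(A)\1$.

\paragraph{Rankings from partitions.}
Every event $E$ carries a measurable $V_E:E\to(0,1)$ with $R(\{V_E\le t\})=tR(E)$ for $t\in[0,1]$. To construct it, use Lyapunov's theorem to halve $E$ repeatedly with respect to $R$. Read the successive halves as binary digits, and redefine the resulting number on the $R$-null set where it is $0$ or $1$.

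Let $\pi=(E_1,\dots,E_\ell)$ be an ordered measurable partition of $\Omega$ with $R_j(E_k)>0$ for all $j,k$. Its \emph{chain} consists of the events $A_0=\emptyset$ and $A_k=E_1\cup\dots\cup E_k$. Define
\[
U_\pi=P(A_{k-1})+P(E_k)V_{E_k}\quad\text{on }E_k.
\]
Then $U_\pi$ is uniform under $P$, and $\{U_\pi\le P(A_k)\}=A_k$. For each $i$, the function $\varphi_i(t)=P_i(U_\pi\le t)$ is a piecewise linear increasing bijection of $[0,1]$. Thus $\varphi_i(U_\pi)$ is uniform under $P_i$, and $q(U_\pi)$ has quantile curve $q\circ\varphi_i^{-1}$ under $P_i$. Let $\mu_i^\pi$ be the image of $\mu_i$ under $\varphi_i^{-1}$. For $q\in\Q$ we obtain
\begin{equation}\label{eq:ranking}
W_i(q(U_\pi))=\int q\,d\mu_i^\pi,
\qquad
\mu_i^\pi\bigl([0,P(A_k)]\bigr)=G_i\bigl(P_i(A_k)\bigr).
\end{equation}
Let $U^\circ$ be the variable given by the one-cell partition. It is uniform under every $R_j$, so in this case $\mu_i^\pi=\mu_i$.

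\subsection{Proof of Lemma~\ref{lem:polytope}}

\begin{proof}
The vectors $c\in\R^n$ for which $\sum_ic_iW_i$ satisfies Axiom~\ref{ax:law} form a linear subspace, and $\Lambda$ is its intersection with $\Delta$. Let $\lambda\in\Lambda$, and let $q$ be the quantile curve of $X$ under $P$. The acts $X$ and $q(U^\circ)$ have the same law under $P$, so $W_\lambda(X)=W_\lambda(q(U^\circ))=\int q\,d\mu_\lambda$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:two}}

We need three lemmas. A polynomial of degree at most $-1$ is understood to be zero.

\begin{lemma}\label{lem:ridge}
Let $f_0,\dots,f_m$ be bounded right-continuous functions on $(0,1)$, and let $O\subset L\cap(0,1)^{m+1}$ be open in $L$. Suppose $\sum_jf_j(x_j)=0$ on $O$. Then, for every $x\in O$ and every $j$, the function $f_j$ agrees near $x_j$ with a polynomial of degree at most $m-1$.
\end{lemma}

\begin{proof}
Choose an open ball $O'\subset L$ about $x$ and $\delta_0>0$ with $O'+[0,\delta_0]\1\subset O$. Let $\rho$ be a smooth probability density with compact support in $(0,1)$. For $0<\delta<\delta_0$, put
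\[
f_j^\delta(t)=\int f_j(t+\delta s)\rho(s)\,ds.
\]
This function is smooth on the open interval $I_j=\{y_j:y\in O'\}$, and $\sum_lf_l^\delta(y_l)=0$ on $O'$.

Fix $j$. For each $l\ne j$, differentiate this identity once along the vector given by~\eqref{eq:separate}. These $m$ derivatives remove every term except the $j$th, and leave $(f_j^\delta)^{(m)}=0$ on $I_j$. By right continuity, $f_j^\delta\to f_j$ pointwise on $I_j$ as $\delta\downarrow0$. A pointwise limit of polynomials of degree at most $m-1$ on an interval is again such a polynomial.
\end{proof}

For an event $E$, put $K(E)=\{R(A):A\in\F,\ A\subset E\}$. Call $E$ \emph{full} if $K(E)$ spans $L$. The event $\Omega$ is full. Since $\1\in L$, a full event has $R_j(E)>0$ for all $j$, and every $x\in\inter K(E)$ satisfies $0<x_j<R_j(E)$.

\begin{lemma}\label{lem:full}
Let $E$ be full. Then $tR(E)\in\inter K(E)$ for $0<t<1$. Moreover, every $x\in\inter K(E)$ equals $R(A)$ for some $A\subset E$ such that $A$ and $E\setminus A$ are both full.
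\end{lemma}

\begin{proof}
The set $K(E)$ is convex, contains $0$ and spans $L$, so it has nonempty interior. It is symmetric about $R(E)/2$, which is therefore an interior point. The first claim follows by joining this point to $0$ and to $R(E)$.

Let $x\in\inter K(E)$. For small $\varepsilon\in(0,1/2)$, the point $(x-\varepsilon R(E))/(1-2\varepsilon)$ lies in $K(E)$, so it equals $R(D)$ for some $D\subset E$. Since $E$ is full, it has a finite partition that refines $\{D,E\setminus D\}$ and whose cells $C$ have vectors $R(C)$ spanning $L$. By Lyapunov's theorem, choose $A\subset E$ with
\[
R(A\cap C)=
\begin{cases}
(1-\varepsilon)R(C)&\text{if }C\subset D,\\
\varepsilon R(C)&\text{if }C\subset E\setminus D.
\end{cases}
\]
Then $R(A)=(1-2\varepsilon)R(D)+\varepsilon R(E)=x$. Both $K(A)$ and $K(E\setminus A)$ contain a positive multiple of every $R(C)$, so both events are full.
\end{proof}

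Let $H$ be the linear span of $G_1,\dots,G_n$. Its members are bounded and right-continuous. They are continuous at $0$ and $1$, because no $\mu_i$ charges an endpoint. For $f=(f_0,\dots,f_m)\in H^{m+1}$, write $\Phi_f(x)=\sum_jf_j(x_j)$.

\begin{lemma}\label{lem:chain}
There is an ordered partition $\pi^*$ of $\Omega$ into finitely many full events whose chain $(A_k)$ has the following property. If $f\in H^{m+1}$ and $\Phi_f(R(A_k))=0$ for all $k$, then every $f_j$ is a polynomial of degree at most $m-1$ on $[0,1]$, and the resulting polynomial $\Phi_f$ vanishes on $L$.
\end{lemma}

\begin{proof}
Call $t\in(0,1)$ a \emph{breakpoint} of a function if there is no neighborhood of $t$ on which the function is a polynomial. The members of $H$ with finitely many breakpoints form a subspace $H_0$. Let $B$ be the set of all breakpoints of the members of a basis of $H_0$. Then $B$ is finite and contains every breakpoint of every member of $H_0$.

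Call a finite ordered partition \emph{regular} if its cells are full and its chain satisfies $R_j(A_k)\notin B$ for all $j,k$. The one-cell partition is regular. For a regular $\pi$, consider the finite-dimensional space
\[
N(\pi)=\{f\in H^{m+1}:\Phi_f(R(A_k))=0\text{ for all }k\}.
\]
Choose a regular $\pi^*=(E_1,\dots,E_\ell)$ that minimizes $\dim N(\pi)$. Fix $f\in N(\pi^*)$, and put
\[
O_k=R(A_{k-1})+\inter K(E_k)\subset L\cap(0,1)^{m+1}.
\]

We claim that $\Phi_f=0$ on $O_k$. Suppose first that $x\in O_k$ has no coordinate in $B$. By Lemma~\ref{lem:full}, we can split $E_k$ into two full cells so that the chain gains one event, whose vector is $x$. The new partition $\pi'$ is regular, and $N(\pi')\subset N(\pi^*)$. By minimality the two spaces are equal, so $\Phi_f(x)=0$. For an arbitrary $x\in O_k$, this argument applies to $x+\delta\1$ for all small $\delta>0$. Right continuity then gives $\Phi_f(x)=0$.

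The set $O_k$ contains $R(A_{k-1})+tR(E_k)$ for $0<t<1$. By Lemma~\ref{lem:ridge}, $f_j$ is locally a polynomial of degree at most $m-1$ on each interval $(R_j(A_{k-1}),R_j(A_k))$. Its breakpoints therefore lie among the finitely many numbers $R_j(A_k)$. Hence $f_j\in H_0$, and its breakpoints also lie in $B$. Since $\pi^*$ is regular, $f_j$ has no breakpoints.

It follows that $f_j$ is a single polynomial of degree at most $m-1$ on $(0,1)$, and by continuity on $[0,1]$. The polynomial $\Phi_f$ vanishes on the nonempty open subset $O_1$ of $L$, so it vanishes on $L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Put $U^*=U_{\pi^*}$ and $\nu_i=\mu_i^{\pi^*}$. Part (i) follows from~\eqref{eq:ranking}.

If $c\in\Lambda$, then $W_c(q(U^*))=W_c(q(U^\circ))$ for all $q\in\Q$, so $\nu_c=\mu_c$. This proves the ``if'' direction of (ii).

Conversely, suppose $\nu_c=\mu_b$. By~\eqref{eq:ranking}, the identity
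\begin{equation}\label{eq:identity}
\sum_ic_iG_i(P_i(A))=\sum_ib_iG_i(P(A))
\end{equation}
holds for every event $A$ in the chain of $\pi^*$. It has the form $\Phi_f(R(A))=0$, where
\begin{equation}\label{eq:group}
f_0=\sum_{i:P_i=P}c_iG_i-\sum_ib_iG_i,
\qquad
f_j=\sum_{i:P_i=R_j}c_iG_i\quad(j\ge1).
\end{equation}
By Lemma~\ref{lem:chain}, \eqref{eq:identity} holds for all $A\in\F$. Formula~\eqref{eq:layer} now gives $W_c=W_{P,\mu_b}$, so $c\in\Lambda$. Evaluating both sides at the acts $q(U^\circ)$ gives $\mu_c=\mu_b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
For $q\in\Q$, define $w(q)=W(q(U^\circ))=W(q(U^*))$. The two values agree by Axiom~\ref{ax:law}. Likewise $W(X)=w(q_X)$, where $q_X$ is the quantile curve of $X$ under $P$. If $W$ satisfies weak Pareto, Proposition~\ref{prop:two}(i) gives, for $q,q'\in\Q$,
\begin{align}
\int(q-q')\,d\mu_i\ge0\ \text{ for all }i&\quad\Longrightarrow\quad w(q)\ge w(q'),\label{eq:move1}\\
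\int(q-q')\,d\nu_i\ge0\ \text{ for all }i&\quad\Longrightarrow\quad w(q)\ge w(q').\label{eq:move2}
\end{align}
Under strong Pareto, each conclusion is strict if one of the integrals in its premise is positive.

\medskip
\noindent\textit{(i)} Sufficiency holds because the weights are nonnegative. For necessity, assume weak Pareto. It is enough to prove that
\begin{equation}\label{eq:goal}
W_\lambda(X)\ge W_\lambda(Y)\ \text{ for all }\lambda\in\Lambda
\quad\Longrightarrow\quad W(X)\ge W(Y).
\end{equation}
Indeed, the premise needs to be checked only at the vertices, so \eqref{eq:goal} makes $F$ well defined and weakly increasing. If $\Lambda$ is empty, \eqref{eq:goal} makes $W$ constant.

Let $X,Y$ satisfy the premise, and put $d=q_X-q_Y$. By Lemma~\ref{lem:polytope}, $\int d\,d\mu_\lambda\ge0$ for all $\lambda\in\Lambda$. We claim that some $g\in\D$ satisfies
\begin{equation}\label{eq:split}
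\int g\,d\nu_i\ge0\quad\text{and}\quad\int(d-g)\,d\mu_i\ge0\qquad\text{for all }i.
\end{equation}
Otherwise, Farkas' lemma gives $b,c\in\R^n_+$ with
\[
\sum_ic_i\nu_i=\sum_ib_i\mu_i,\qquad\sum_ib_i\int d\,d\mu_i<0.
\]
The inequality shows that $b\ne0$, and comparing total masses gives $\sum_ic_i=\sum_ib_i$. We may thus rescale so that $b,c\in\Delta$. By Proposition~\ref{prop:two}(ii), $c\in\Lambda$ and $\int d\,d\mu_c=\int d\,d\mu_b<0$. This contradiction proves the claim.

Write $g=g_1-g_2$ with $g_1,g_2\in\Q$. After adding the same constant to both, we have $0\le g_2\le C$ for some $C>0$. Fix an integer $N\ge1$. For $l=0,\dots,N$, define
\[
q_l=\Bigl(1-\frac lN\Bigr)q_Y+\frac lNq_X+\frac{g_2}N,
\qquad
q_l'=\Bigl(1-\frac lN\Bigr)q_Y+\frac lNq_X+\frac{g_1}N.
\]
All these curves lie in $\Q$. For $l<N$, we have $q_l'-q_l=g/N$ and $q_{l+1}-q_l'=(d-g)/N$. By~\eqref{eq:split}, we can apply \eqref{eq:move2} to the first difference and \eqref{eq:move1} to the second, obtaining
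\[
w(q_l)\le w(q_l')\le w(q_{l+1}).
\]
Also $q_Y\le q_0$ and $q_N\le q_X+C/N$ pointwise. Using~\eqref{eq:move1} twice more,
\[
W(Y)\le w(q_0)\le w(q_N)\le W(X+C/N).
\]
Letting $N\to\infty$ and using Axiom~\ref{ax:cont} proves~\eqref{eq:goal}.

\medskip
\noindent\textit{(ii)} Assume strong Pareto, so that weak Pareto also holds. Fix an individual $i_0$, and consider the system
\[
\int g\,d\nu_i\ge\1_{\{i=i_0\}},\qquad\int g\,d\mu_i\le0\qquad(i=1,\dots,n).
\]
A solution $g=g_1-g_2$, with $g_1,g_2\in\Q$, would give $w(g_1)>w(g_2)$ by the strict form of~\eqref{eq:move2}, and $w(g_2)\ge w(g_1)$ by~\eqref{eq:move1}. So there is no solution. Farkas' lemma and rescaling give $b,c\in\Delta$ with $\nu_c=\mu_b$ and $c_{i_0}>0$. By Proposition~\ref{prop:two}(ii), $c\in\Lambda$. The average of these vectors over $i_0$ lies in $\Lambda$ and has positive coordinates. The converse statement is immediate.

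\medskip
\noindent\textit{(iii)} Both sufficiency claims are immediate. Let $W=W_{P,\mu}$ satisfy weak Pareto, so that $w(q)=\int q\,d\mu$. By~\eqref{eq:move1}, no $g\in\D$ satisfies both $\int g\,d\mu\le-1$ and $\int g\,d\mu_i\ge0$ for all $i$. Farkas' lemma gives $\mu=\mu_b$ for some $b\in\Delta$. In the same way, \eqref{eq:move2} gives $\mu=\nu_c$ for some $c\in\Delta$. By Proposition~\ref{prop:two}(ii) and Lemma~\ref{lem:polytope}, every $c\in\Delta$ with $\nu_c=\mu$ belongs to $\Lambda$ and satisfies $W_c=W$.

Now assume strong Pareto and fix $i_0$. No $g\in\D$ satisfies both $\int g\,d\mu\le0$ and $\int g\,d\nu_i\ge\1_{\{i=i_0\}}$ for all $i$. Farkas' lemma gives $\sum_ic_i\nu_i=\beta\mu$ with $c\ge0$ and $c_{i_0}>0$. Comparing masses gives $\beta=\sum_ic_i>0$, so we may take $c\in\Delta$ and $\nu_c=\mu$. Then $c\in\Lambda$ and $W_c=W$. Averaging over $i_0$ gives a representation with positive weights.
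\end{proof}

\subsection{Proof of Theorem~\ref{thm:weights}}

\begin{proof}
Suppose \eqref{eq:poly} and \eqref{eq:moments} hold. Summing~\eqref{eq:moments} over $k$ gives~\eqref{eq:identity} for all $A$, with $b=c=\lambda$. By~\eqref{eq:layer}, $W_\lambda=W_{P,\mu_\lambda}$, so $\lambda\in\Lambda$.

Conversely, let $\lambda\in\Lambda$. Then $\nu_\lambda=\mu_\lambda$, so~\eqref{eq:identity} holds on the chain of $\pi^*$ with $b=c=\lambda$. In~\eqref{eq:group} we now have $f_j=h_j$ for $j\ge1$ and $f_0=-\sum_{j\ge1}h_j$. Since $h_j(0)=0$, Lemma~\ref{lem:chain} gives~\eqref{eq:poly} and the polynomial identity
\begin{equation}\label{eq:onL}
\sum_{j=1}^m\bigl(h_j(x_j)-h_j(x_0)\bigr)=0\qquad(x\in L).
\end{equation}
Because $L$ is a linear space, each homogeneous part of this polynomial vanishes on $L$. This gives~\eqref{eq:moments}.

For the remaining claims, take $v\in L$ with $v_0=0$ and substitute $x=t\1+sv$ in~\eqref{eq:onL}. The first two derivatives in $s$ at $s=0$ give
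\begin{equation}\label{eq:derivs}
\sum_{j=1}^mv_jh_j'(t)=0,\qquad\sum_{j=1}^mv_j^2h_j''(t)=0\qquad(t\in\R).
\end{equation}
Integrate the first identity over $[0,1]$, with $v=R(A)-P(A)\1$. Since $h_j(1)$ is the total weight of those who hold $R_j$, we get $\sum_i\lambda_i(P_i(A)-P(A))=0$. Hence $P=\sum_i\lambda_iP_i$.

A real vector space is not a finite union of proper subspaces. By~\eqref{eq:separate}, we can therefore choose $v\in L$ with $v_0=0$ and $v_j\ne0$ for every $j\ge1$. The second identity in~\eqref{eq:derivs} shows that $\sum_jv_j^2h_j'$ is constant. Integrating over $[0,1]$ identifies the constant as $\sum_jv_j^2h_j(1)$, which is positive if some dissenter has positive weight. In that case, at each $t\in[0,1]$ some $h_j'(t)$ is positive. All the $h_j'$ are nonnegative on $[0,1]$, so their sum is positive there.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:quantile} and~\ref{cor:linear}}

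\begin{proof}[Proof of Corollary~\ref{cor:quantile}]
Each $h_j$ is a step function with $h_j(0)=0$, so it is a polynomial only if it is zero. By Theorem~\ref{thm:weights}, $\Lambda$ consists of the vectors in $\Delta$ that give no weight to dissenters. Its vertices correspond to the functionals $Q^P_{\tau_i}$ with $P_i=P$. Parts (i) and (iii) now follow from the same parts of Theorem~\ref{thm:main}.

For (ii), strong Pareto excludes dissenters by Theorem~\ref{thm:main}(ii), and it yields the representation in (i). When there are no dissenters, strong Pareto says exactly that the function in this representation is strictly increasing.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
\textit{(i)} Use the second identity in~\eqref{eq:derivs} with $v_j\ne0$ for all $j\ge1$. Every $h_j''$ is nonpositive on $[0,1]$, so every $h_j$ is linear. A positive combination of concave functions is affine only if each of them is affine. Thus $G_i(t)=t$ for every dissenter with $\lambda_i>0$.

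\textit{(ii)} The coordinates $x_1,\dots,x_m$ are linearly independent functionals on $L$. Fix $k\ge2$. By~\eqref{eq:onL},
\[
\sum_ja_{jk}x_j^k=\Bigl(\sum_ja_{jk}\Bigr)x_0^k\qquad\text{on }L.
\]
If $x_0$ is not in the span of the other coordinates, then $L=\R^{m+1}$ and all $a_{jk}$ vanish. Otherwise $x_0=\sum_j\beta_jx_j$ on $L$, with $\sum_j\beta_j=1$. At least two $\beta_j$ are nonzero, because $P$ differs from $R_1,\dots,R_m$. Then $x_0^k$ contains a mixed monomial and the left side does not. Hence $\sum_ja_{jk}=0$, and again all $a_{jk}$ vanish.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:phantom}}

\begin{proof}
At a profile as in (i), every individual is a dissenter. By Theorem~\ref{thm:weights}, each $\lambda\in\Lambda$ satisfies $P=\sum_i\lambda_iP_i$, and $\mu_\lambda$ has the density $\sum_jh_j'$. This density is a polynomial of degree at most $m-2$ that is strictly positive on $[0,1]$. Part (i) and the necessity in (ii) follow from Lemma~\ref{lem:polytope} and Theorem~\ref{thm:main}.

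For sufficiency, let $\mu$ have such a density $p$, so that $m\ge2$. Its distribution function $G$ is a polynomial of degree at most $m-1$. Choose $E$ with $P(E)=1/2$, and put $S(A)=P(A\cap E)-P(A\setminus E)$. Fix distinct $s_3,\dots,s_m\in(0,1)$, and let $s_1=\varepsilon$ and $s_2=-\varepsilon$ for a small $\varepsilon>0$. The measures $P_j=P+s_jS$ are $m$ distinct beliefs, none equal to $P$.

The Lagrange interpolation weights
\[
\alpha_j=\prod_{l\ne j}\frac{s_l}{s_l-s_j}
\]
satisfy $\sum_j\alpha_jf(s_j)=f(0)$ for every polynomial $f$ of degree at most $m-1$. As $\varepsilon\downarrow0$, we have $\alpha_1,\alpha_2\to1/2$, and $\alpha_j=O(\varepsilon^2)$ for $j\ge3$.

Some $\alpha_j$ may be negative, so we add correction terms. Set $\beta_j=\varepsilon^{3/2}$ for $j\ge3$, and determine $\beta_1,\beta_2$ from
\[
\sum_j\beta_j=0,\qquad\sum_j\beta_js_j=0.
\]
Then $\beta_1,\beta_2=O(\varepsilon^{1/2})$. Since $\min_{[0,1]}p>0$, every polynomial $\alpha_jp+\beta_j$ is strictly positive on $[0,1]$ when $\varepsilon$ is small. Its integral $\lambda_j=\alpha_j+\beta_j$ is then positive, and $\sum_j\lambda_j=1$.

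Give individual $j$ the belief $P_j$ and the spectrum with density $(\alpha_jp+\beta_j)/\lambda_j$. For every event $A$,
\begin{align*}
\sum_j\lambda_jG_j(P_j(A))
&=\sum_j\alpha_jG\bigl(P(A)+s_jS(A)\bigr)+\sum_j\beta_j\bigl(P(A)+s_jS(A)\bigr)\\
&=G(P(A)).
\end{align*}
By~\eqref{eq:layer}, $W_{P,\mu}=\sum_j\lambda_jW_j$. All weights are positive, so both Pareto principles hold.
\end{proof}

\end{document}
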